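# On Gaussian quadratic forms, log-concave quadratic forms and the range of the chi-squared tail estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berschneider and Böttcher bound the tail of a Gaussian quadratic form with mean one and coefficients at most $\alpha$ by a chi-squared tail with $1/\alpha$ degrees of freedom. We improve this in two directions. First we determine, for every $\alpha$, the exact range in which the estimate holds: the threshold $1.5365$ is replaced by the optimal one, which is $1+\frac23\alpha+O(\alpha^2)$. Then we drop both normality and independence. For symmetric strongly log-concave variables, a chi-squared bound that holds at one point holds at all larger points. Moreover, at tail level $p$ the original estimate remains true up to an explicit error of the form $\exp(-c/(p\log\log\frac1p))$. An example shows that an error of the form $\exp(-C/p)$ is unavoidable.

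**Contents.** 1 Introduction · 2 Gaussian quadratic forms · 3 Log-concave quadratic forms · 4 Examples and discussions · 5 References · 6 Appendix

## 1 Introduction

Positive Gaussian quadratic forms are the null limits of sample distance covariance and sample distance multivariance, and estimates of their tails yield tests that need no resampling. Let $Q=\sum_{i\in\mathbb N}\alpha_iZ_i^2$ with independent standard normal $Z_i$, where $0\le\alpha_i\le\alpha\le1$ and $\mathbb E(Q)=1$. Write $Y_\nu$ for a chi-squared variable with $\nu>0$ degrees of freedom. Berschneider and Böttcher [2, Theorem 2.1] obtained
$$\mathbb P(Q\ge x)\le\mathbb P(\alpha Y_{1/\alpha}\ge x)\tag{1.1}$$
for $x\ge1.5365$. The last step of their argument is a numerical verification. The case $\alpha=1$ is due to Székely and Bakirov [15]. See Edelmann [7] for a recent comparison of the resulting tests.

Related comparisons under majorization appear in [3, 6, 14]. Hallman [8] reaches the same comparison law beyond an implicitly defined threshold, which he conjectures to be at most $1+2\alpha$ in our normalization. Diaconis and Perlman [6] asked whether distribution functions of this kind cross only once. Yu [17] showed that two Gaussian quadratic forms ordered by majorization can cross three times.

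Our first result gives the exact range of (1.1), with an analytic proof.

**Theorem (Theorem 2.1).** *Let $n=\lfloor1/\alpha\rfloor+1$ and $x>0$. Then (1.1) holds for all $Q$ as above if and only if $x\ge x_0^\star(\alpha)$, where $x_0^\star(\alpha)$ is the unique positive solution of $\mathbb P(\alpha Y_{1/\alpha}\ge x)=\mathbb P(Y_n/n\ge x)$. Moreover,*
$$1+\frac{2\alpha}{3(1+\alpha)^2}<x_0^\star(\alpha)<1+\frac{2\alpha+\alpha^2}{3}.\tag{1.2}$$

Next we replace the $Z_i$ by possibly dependent variables $X_i$ whose joint density is the standard normal density times an even log-concave function. One example is a Gaussian vector conditioned on a symmetric convex set. Bounds in terms of $\sum\alpha_i$ follow from sub-Gaussian estimates [10] or from Hargé's correlation inequality [9]. However, the actual mean can be arbitrarily small compared with $\sum\alpha_i$, and it is the mean that enters our result.

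**Theorem (Theorems 3.2 and 3.3).** *Let $Q=\sum\alpha_iX_i^2$ with $X_i$ as above, $0\le\alpha_i\le\alpha\le1$ and $\mathbb E(Q)=1$.*

1. *For every $\nu>0$, if $\mathbb P(Q\ge x)\le\mathbb P(\alpha Y_\nu\ge x)$ holds at one point $x>0$, then it holds at all larger points.*
2. *If $p:=\mathbb P(\alpha Y_{1/\alpha}\ge x)\le0.01$, then*
$$\mathbb P(Q\ge x)\le p+\exp\Big(-\frac1{11\,p\log\log(1/p)}\Big).$$

The geometric input is an inequality of Cordero-Erausquin and Rotem [5], which extends the (B)-theorem of [4]. The new step is Proposition 3.6: the distribution function of $Q$ is touched from above, at any point where it is less than one, by that of a truncated chi-squared law.

For applications we note the following.

- The test based on (1.1) is valid up to a level that tends to $1/2$ as $\alpha\to0$ (Example 4.1).
- A bound at one moderate quantile controls all smaller p-values (Remark 3.4).
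- Outside the Gaussian case the error term cannot be omitted (Example 4.2), but at $p=0.001$ it is already below $10^{-22}$.

Throughout, $\Gamma_a$ is a gamma variable with shape $a$ and scale one. Its density is $f_a$, its distribution function is $F_a$, and $\bar F_a=1-F_a$. Thus $Y_\nu\overset d=2\Gamma_{\nu/2}$. Gamma and chi-squared variables within one expression are independent, and $p_R$ denotes the density of $R$.

## 2 Gaussian quadratic forms

For $\alpha\in(0,1]$ let $\mathcal Q_\alpha$ be the set of forms $\sum_{i\in\mathbb N}\alpha_iZ_i^2$ with $0\le\alpha_i\le\alpha$ and $\sum\alpha_i=1$. Put $H_\nu(x):=\mathbb P(Y_\nu/\nu\ge x)$.

**Theorem 2.1 (Exact range of the tail estimate).** *Let $n=\lfloor1/\alpha\rfloor+1$. The equation $H_{1/\alpha}(x)=H_n(x)$ has a unique positive solution $x_0^\star(\alpha)$, and this solution satisfies (1.2). For $x>0$,*
$$\sup_{Q\in\mathcal Q_\alpha}\mathbb P(Q\ge x)\le H_{1/\alpha}(x)\quad\Longleftrightarrow\quad x\ge x_0^\star(\alpha).$$

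**Remark 2.2.** We use the functions $\xi$ and $c$ of Lemma 2.3 below.

1. Let $m=\lfloor1/\alpha\rfloor$. At $x=c(m,m+1)$ the unimodal function $\nu\mapsto H_\nu(x)$ has equal values at $m$ and $m+1$, so $H_{1/\alpha}(x)\ge H_{m+1}(x)$. Also $c(m+1,m+2)<\xi(m+1)<c(m,m+1)$. Hence
$$x_0^\star(\alpha)\le c(m,m+1)\le c(1,2)\approx1.5364,$$
which recovers the uniform threshold of [2]. For comparison, (1.2) gives $1.055<x_0^\star(0.1)<1.07$.
2. In [2, Remark 2.2] the number $c(\lceil1/\alpha\rceil,\lceil1/\alpha\rceil+1)$ is proposed as an upper bound for the threshold. It is exact when $1/\alpha$ is an integer. Otherwise it is too small, since $x_0^\star(\alpha)>\xi(n)>c(n,n+1)$.
3. The method of moving mass between two coefficients, including (2.4), comes from [15]; see also [8, 14, 17]. The shape of the extremal coefficients is asserted in [2] without details. We derive it from Lemma 2.4. Lemmas 2.3 and 2.5 replace the numerical step.

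**Lemma 2.3 (Normalized chi-squared distributions).** *There is a strictly decreasing function $\xi:(0,\infty)\to(1,\infty)$ such that $\partial_\nu H_\nu(x)$ has the sign of $\xi(\nu)-x$ for $x>0$, and*
$$1+\frac2{3\nu}-\frac2{3\nu^2}\le\xi(\nu)\le1+\frac2{3\nu}+\frac1{3\nu^2}.\tag{2.1}$$
*For $\nu<\nu'$ there is $c(\nu,\nu')\in(\xi(\nu'),\xi(\nu))$ such that $H_\nu(x)-H_{\nu'}(x)$ has the sign of $x-c(\nu,\nu')$.*

*Proof.* Let $a=\nu/2$ and $h(t)=\mathbb E\big(1/(t+\Gamma_1)\big)$. The function $e^{-t}h(t)=\int_t^\infty e^{-v}v^{-1}dv$ has Laplace transform $\log(1+z)/z$. Comparing transforms gives
$$\partial_a\bar F_a(y)=\int_0^yf_a(y-t)e^{-t}h(t)\,dt=f_a(y)\int_0^y(1-t/y)^{a-1}h(t)\,dt.$$
The variable $y(1-e^{-\Gamma_1'/a})$ has density $\frac ay(1-t/y)^{a-1}$ on $(0,y)$. Since $H_\nu(x)=\bar F_a(ax)$, we get
$$\frac{d}{da}\bar F_a(ax)=xf_a(ax)\big(\Lambda(a,x)-1\big),\qquad \Lambda(a,x):=\mathbb E\Big(\frac1{\Gamma_1+xa(1-e^{-\Gamma_1'/a})}\Big).$$
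The function $\Lambda$ is finite, continuous and strictly decreasing in each variable. It tends to $0$ as $x\to\infty$, and $\Lambda(a,1)>\mathbb E(1/\Gamma_2)=1$. So the equation $\Lambda(a,\xi(\nu))=1$ defines $\xi$ with the stated sign property and monotonicity.

Put $\sigma(\tau)=(1-e^{-\tau})/\tau$. The substitution $(\Gamma_1,\Gamma_1')=(w(1-u),wu)$ gives
$$\Lambda(a,x)=\int_0^1\!\!\int_0^\infty\frac{e^{-w}\,dw\,du}{1-u+ux\sigma(\tau)},\qquad\tau=\frac{wu}a.$$
For $\eta>0$ we have $1-u(\eta-1)\le(1-u+u\eta)^{-1}\le1+u(\eta^{-1}-1)$. Let $\langle\cdot\rangle$ denote the average with respect to the probability density $2ue^{-w}$. Then $\Lambda(a,\xi(\nu))=1$ implies
$$2-\langle\sigma\rangle\le1/\langle\sigma\rangle\le\xi(\nu)\le\langle1/\sigma\rangle.$$
Now use $\sigma\le1-\tau/2+\tau^2/6$ and $1/\sigma\le1+\tau/2+\tau^2/12$, together with $\langle\tau\rangle=2/(3a)$ and $\langle\tau^2\rangle=1/a^2$. This gives (2.1).

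Finally, the density of $Y_{\nu'}/\nu'$ divided by that of $Y_\nu/\nu$ is a multiple of $(xe^{-x})^{(\nu'-\nu)/2}$. So the derivative of $H_\nu-H_{\nu'}$ has the successive signs $-,+,-$. The difference vanishes at $0$ and $\infty$, hence it has exactly one positive zero. By the first part it is negative at $\xi(\nu')$ and positive at $\xi(\nu)$. ∎

**Lemma 2.4 (Modes of gamma sums).** *Let $R=\sum_{j=1}^Jb_j\Gamma_{s_j}$ with $b_j>0$ and $S:=\sum s_j>1$.*

1. *There is $M=M(R)>0$ such that $p_R'(x)$ has the sign of $M-x$. The numbers $\omega_j:=-p''_{R+b_j\Gamma_1}(M)$ are positive, $M$ is smooth in $(b_j)$, and*
$$\frac{\partial M}{\partial b_j}=\frac{Ms_j\omega_j}{\sum_ks_kb_k\omega_k}>0.\tag{2.2}$$
2. *If the scales $b_j$ take exactly two values, then $b_j<b_k$ implies $\omega_j>\omega_k$.*

*Proof.* Let $(D_j)$ be a Dirichlet vector with parameters $(s_j)$. Then
$$p_R(x)=\frac{x^{S-1}}{\Gamma(S)\prod b_j^{s_j}}\,\mathbb E\big(e^{-x\sum D_j/b_j}\big).$$
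Thus $p_R$ is positive, analytic in $x$ and $(b_j)$, and tends to $0$ at the origin. Gamma sums are self-decomposable, and self-decomposable laws are unimodal [16]. Let $M$ be a mode.

Suppose $p_R'(x_1)=0$ with $x_1>M$. By analyticity, $p_R'(x_2)<0$ for some $x_2\in(M,x_1)$. For small $\lambda>0$ the function $e^{\lambda x}p_R(x)$ then has a negative derivative at $x_2$ and a positive one at $x_1$. But it is a multiple of the density of a gamma sum, which contradicts unimodality. The case $x_1<M$ is excluded in the same way, with $\lambda<0$.

Put $u_j=p_{R+b_j\Gamma_1}$. Laplace transforms give
$$u_j+b_ju_j'=p_R,\qquad\partial_{b_j}p_R=-s_ju_j',\qquad xp_R(x)=\sum_js_jb_ju_j(x).\tag{2.3}$$
Differentiating the first identity at $M$, we find
$$b_j\omega_j=u_j'(M)=b_j^{-1}\int_0^Mp_R'(M-t)e^{-t/b_j}dt>0.$$
Differentiating the third identity twice gives $Mp_R''(M)=-\sum s_jb_j\omega_j<0$. The implicit function theorem, applied to $p_R'(M)=0$, now yields (2.2). Part 2 is proved in Section 6.1. ∎

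**Lemma 2.5 (Passing to fractional degrees of freedom).** *Let $m\in\mathbb N$, $0<\beta<\alpha$ and $x\ge M(\alpha Y_{m+2}+\beta Y_3)$. Then*
$$\mathbb P(\alpha Y_m+\beta Y_1\ge x)\le\mathbb P(\alpha Y_{m+\beta/\alpha}\ge x).$$

*Proof.* Expand $v^{3/2}$ around $B$ by Taylor's formula, evaluate at $A$, and divide by $A^{3/2}B^{1/2}$. This gives
$$B^{-1/2}-A^{-1/2}+\tfrac12(B-A)A^{-3/2}=\tfrac34(B-A)^2\int_0^1\frac{(1-t)\,dt}{A^{3/2}B^{1/2}(tA+(1-t)B)^{1/2}}.$$
Take $A=1+2\beta z$ and $B=1+2\gamma z$ with $\gamma\in(0,\alpha]$. Multiply by $z^{-1}(1+2\alpha z)^{-m/2}$ and invert the Laplace transforms. With $\Pi(\gamma)=\mathbb P(\alpha Y_m+\gamma Y_1\ge x)$ the result is
$$\Pi(\gamma)-\Pi(\beta)-(\gamma-\beta)\,p_{\alpha Y_m+\beta Y_3}(x)=-3(\gamma-\beta)^2\int_0^1(1-t)\,p_{R_t}'(x)\,dt,$$
where $R_t=\alpha Y_m+\beta Y_3+\gamma Y_1+(t\beta+(1-t)\gamma)Y_1'$. By (2.2), $M(R_t)\le M(\alpha Y_{m+2}+\beta Y_3)\le x$. So the right side is nonnegative.

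Let $U$ be an independent beta variable with parameters $\frac\beta{2\alpha}$ and $\frac12-\frac\beta{2\alpha}$. Then $\mathbb E(\alpha U)=\beta$ and $UY_1\overset d=Y_{\beta/\alpha}$. Setting $\gamma=\alpha U$ and taking expectations proves the claim. ∎

*Proof of Theorem 2.1.* We first show that for all $x>0$ and $Q\in\mathcal Q_\alpha$,
$$\mathbb P(Q\ge x)\le\sup\big\{H_\nu(x):\nu\in\{1/\alpha,\,n,\,n+1,\dots\}\big\}.\tag{$*$}$$
For large $d$ the form $\sum_{i<d}\alpha_iZ_i^2+(\sum_{i\ge d}\alpha_i)Z_d^2$ lies in $\mathcal Q_\alpha$, and it converges to $Q$ in $L^1$. All laws in $\mathcal Q_\alpha$ are continuous. It therefore suffices to consider forms with at most $d$ terms, and by compactness we may take $Q$ to maximize $\mathbb P(Q\ge x)$ among these.

Let $\alpha_1\ge\dots\ge\alpha_k$ be the positive coefficients of $Q$. If they are all equal, then $Q\overset d=Y_k/k$ with $k\ge1/\alpha$, and $(*)$ holds. So assume $\alpha_1>\alpha_k$.

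For $j<k$ let $Q_j(t)$ be obtained by replacing $(\alpha_j,\alpha_k)$ with $(\alpha_j+t,\alpha_k-t)$. Put
$$R_j(t)=Q_j(t)+(\alpha_j+t)Y_2+(\alpha_k-t)Y_2',\qquad M_j(t)=M(R_j(t)).$$
Laplace transforms give $\partial_{\alpha_j}\mathbb P(Q\ge x)=p_{Q+\alpha_jY_2}(x)$. With the first identity in (2.3) this yields
$$\frac d{dt}\mathbb P(Q_j(t)\ge x)=-2(\alpha_j-\alpha_k+2t)\,p'_{R_j(t)}(x).\tag{2.4}$$
We use maximality three times.

(i) The form $Q_1(t)$ is admissible for small $t<0$. Hence $x\ge M_1(0)$.

(ii) Suppose $\alpha_j<\alpha_1$ for some $j<k$. Then $M_j(0)<M_1(0)\le x$ by (2.2). For small $t>0$ the form $Q_j(t)$ is admissible and (2.4) is positive, a contradiction. Hence $\alpha_1=\dots=\alpha_{k-1}$.

(iii) Now $R_1(0)$ has exactly two different scales, and both scales that vary with $t$ carry the shape $3/2$. By (2.2) and part 2 of Lemma 2.4, $M_1'(0)<0$. So (2.4) with $j=1$ is positive for small $t>0$. These forms cannot be admissible, which means that $\alpha_1=\alpha$.

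Thus $Q\overset d=\alpha Y_{k-1}+\alpha_kY_1$ and $x\ge M(\alpha Y_{k+1}+\alpha_kY_3)$. Since $k-1+\alpha_k/\alpha=1/\alpha$, Lemma 2.5 completes the proof of $(*)$.

By Lemma 2.3, $x_0^\star(\alpha)=c(1/\alpha,n)$ is well defined. If $x\ge x_0^\star(\alpha)$, then $x>\xi(n)$, so $H_\nu(x)\le H_n(x)\le H_{1/\alpha}(x)$ for all $\nu\ge n$. The estimate follows from $(*)$. If $x<x_0^\star(\alpha)$, it fails for $Y_n/n\in\mathcal Q_\alpha$. Finally, $\xi(1+1/\alpha)\le\xi(n)<x_0^\star(\alpha)<\xi(1/\alpha)$, and (2.1) gives (1.2). ∎

## 3 Log-concave quadratic forms

The arguments above rely on the product structure of the Laplace transform. In this section they are replaced by convexity, in the following setting.

**Assumption 3.1.** For every $d$ the vector $(X_1,\dots,X_d)$ has a density $\varphi_d(x)e^{-|x|^2/2}$ with $\varphi_d$ even and log-concave. Furthermore, $Q=\sum_{i\in\mathbb N}\alpha_iX_i^2$ with $0\le\alpha_i\le\alpha$ and $0<\mathbb E(Q)<\infty$.

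A finite vector with such a density is covered. Its marginals have the same form by Prékopa's theorem [13], and one can append independent normal variables with coefficient zero.

**Theorem 3.2 (Single crossing).** *Let Assumption 3.1 hold.*

1. *Let $\nu,x_1>0$. If $\mathbb P(Q\ge x)\le\mathbb P(\alpha Y_\nu\ge x)$ holds for $x=x_1$, then it holds for all $x\ge x_1$.*
2. *Suppose $\mathbb E(Q)=1$ and $Q$ is not distributed as $\alpha Y_{1/\alpha}$. Then there is $x_0>0$ such that $\mathbb P(Q\ge x)-\mathbb P(\alpha Y_{1/\alpha}\ge x)$ has the sign of $x_0-x$ for all $x>0$.*

**Theorem 3.3 (Tail estimate for log-concave quadratic forms).** *Let Assumption 3.1 hold with $\mathbb E(Q)=1$ and $\alpha\le1$.*

1. *For $x>1$ we have $\mathbb P(Q\ge x)\le\mathbb P(\alpha Y_\nu\ge x)$, where $\nu$ is the unique solution of $\mathbb E(\alpha Y_\nu\mid\alpha Y_\nu\le x)=1$.*
2. *Let $p:=\mathbb P(\alpha Y_{1/\alpha}\ge x)\le0.01$ and $\theta:=11p\log\log(1/p)$. Then*
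$$\mathbb P(Q\ge x)\le p+\tfrac25\,\theta e^{-1/\theta}.\tag{3.1}$$
*Moreover, $\mathbb P(Q\ge x)\le p$ whenever some $t>0$ satisfies $\mathbb P(Q\ge t)\le\mathbb P(\alpha Y_{1/\alpha}\ge t)-e^{-1/\theta}$.*

**Remark 3.4.**

1. Define $\nu_Q(x)\ge0$ by $\mathbb P(Q\ge x)=\mathbb P(\alpha Y_{\nu_Q(x)}\ge x)$, with $Y_0=0$. Theorem 3.2 says that these effective degrees of freedom are nonincreasing in $x$. In particular, if $Q$ and $\alpha Y_\nu$ have the same median, then $\alpha Y_\nu$ bounds both tails of $Q$ from the median on, with no error term. This resembles the S-inequality [11], whose comparison law has one degree of freedom.
2. Equal means and a single crossing imply that $\alpha Y_{1/\alpha}$ dominates $Q$ in convex order. The consequence $\mathbb V(Q)\le2\alpha$ is known from [4].
3. The error in (3.1) is below $2\cdot10^{-4}$ at $p=0.01$ and below $10^{-22}$ at $p=0.001$, uniformly in $\alpha$ and in the dimension.

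For the proofs put $T=Q/(2\alpha)$, $F(y)=\mathbb P(T\le y)$ and $G(y)=\mathbb E(e^T\mathbf 1_{\{T\le y\}})$. The next lemma is deduced from [5] in Section 6.2.

**Lemma 3.5 (Concavity).** *We have $G(0)=0$ and $G>0$ on $(0,\infty)$, and $t\mapsto\log G(e^t)$ is concave.*

In particular, $F$ is continuous, and it is locally Lipschitz on $(0,\infty)$.

**Proposition 3.6 (Supporting gamma distributions).** *Let $y>0$ with $F(y)<1$. There are $a>0$ and $K\ge1$ such that $F\le KF_a$ on $(0,\infty)$, with equality at $y$.*

*Proof.* All derivatives are right derivatives. By Lemma 3.5, the function $\rho(t)=tG'(t)/G(t)\ge0$ is nonincreasing. The density of $T$ is
$$f(t)=e^{-t}G'(t)=e^{-t}\rho(t)G(t)/t.$$
Since $F(y)<1$, we have $\rho(y)>0$. For each $t>0$ the ratio
$$\frac{F_a(t)}{f_a(t)}=\int_0^t(v/t)^{a-1}e^{t-v}dv$$
decreases continuously and strictly from $\infty$ to $0$ as $a$ runs through $(0,\infty)$. Hence we can choose $a$ with
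$$K:=\frac{F(y)}{F_a(y)}=\frac{f(y)}{f_a(y)}.$$

Let $t$ be any point with $r:=\rho(t)>0$. Concavity gives $G(v)\le G(t)(v/t)^r$. Integrating by parts,
$$F(t)=e^{-t}G(t)+\int_0^te^{-v}G(v)\,dv\le\frac{rG(t)}{t^r}\int_0^tv^{r-1}e^{-v}dv=f(t)\frac{F_r(t)}{f_r(t)}.\tag{3.2}$$
For $t=y$ this shows $\rho(y)\le a$. So the interval $I=\{t>0:\rho(t)\le a\}$ contains $[y,\infty)$.

On $I$ both $\rho(t)$ and $G(t)t^{-a}$ are nonincreasing. Hence so is $f/f_a=\Gamma(a)\rho(t)G(t)t^{-a}$. Therefore, within $I$, the function $F-KF_a$ increases up to its zero at $y$ and decreases afterwards. Thus $F\le KF_a$ on the closure of $I$.

To the left of $I$ we have $\rho>a$, and (3.2) gives $f/F\ge f_a/F_a$. So $F/F_a$ is nondecreasing there, and it is again at most $K$. Letting $t\to\infty$ in $F(t)\le KF_a(t)$ gives $K\ge1$. ∎

*Proof of Theorem 3.2.* Let $s=\nu/2$, and suppose $F(y)\le F_s(y)$ for some $y>0$. Proposition 3.6 gives $F_a(y)\le KF_a(y)=F(y)\le F_s(y)$, so $a\ge s$. There are two cases.

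- If $a>s$, then $F_a/F_s$ is strictly increasing. Hence $F\le KF_a<F_s$ on $(0,y)$.
- If $a=s$, then $K=1$. Hence $F(y)=F_s(y)$ and $F\le F_s$ everywhere.

In particular, $F(y)<F_s(y)$ forces $F<F_s$ on $(0,y)$. This is the contrapositive of part 1.

For part 2 take $\nu=1/\alpha$. The laws differ and have equal means, so $F-F_s$ takes both signs. This excludes the second case. Hence the set $\{y>0:F(y)\le F_s(y)\}$ is nonempty and bounded, and it has a largest element $y_0$. Then $F<F_s$ on $(0,y_0)$ and $F>F_s$ on $(y_0,\infty)$. ∎

Proposition 3.6 reduces Theorem 3.3 to truncated gamma laws. Put $\mu(a,b)=\mathbb E(\Gamma_a\mid\Gamma_a\le b)$ for $b\in(0,\infty]$. This function increases in $b$. By the monotone likelihood ratio it also increases strictly and continuously in $a$, from $0$ to $b$. The following estimate is proved in Section 6.3.

**Lemma 3.7 (Truncated gamma distributions).** *Let $s\ge1/2$, $p=\bar F_s(y)\le0.01$ and $\theta=11p\log\log(1/p)$. Suppose that $b>y$, $\mu(a,b)\le s$ and $q:=\mathbb P(\Gamma_a\ge y\mid\Gamma_a\le b)>p$. Then*
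$$a>s,\qquad\bar F_a(b)<e^{-1/\theta},\qquad q\le p+\tfrac25\theta e^{-1/\theta}.$$

*Proof of Theorem 3.3.* Put $s=1/(2\alpha)=\mathbb E(T)$ and $y=x/(2\alpha)$. We may assume $q:=\mathbb P(Q\ge x)>0$. Take $a$ and $K$ from Proposition 3.6, and define $b\in(y,\infty]$ by $F_a(b)=1/K$.

The function $\min\{1,KF_a\}$ is the distribution function of $\Gamma_a$ conditioned on $\Gamma_a\le b$. It dominates $F$ and agrees with $F$ at $y$. Hence
$$\mu(a,b)\le s\qquad\text{and}\qquad q=\mathbb P(\Gamma_a\ge y\mid\Gamma_a\le b)\le\bar F_a(y).$$
In part 1, $\nu$ is defined by $\mu(\nu/2,y)=s$. Since $\mu(a,y)\le s$, we get $a\le\nu/2$, and so $q\le\bar F_{\nu/2}(y)$.

Estimate (3.1) follows from Lemma 3.7. If $q>p$, the lemma also gives $F_a(b)F\le F_a\le F_s$. Hence $F-F_s\le\bar F_a(b)<e^{-1/\theta}$ everywhere, which is the contrapositive of the last assertion. ∎

## 4 Examples and discussions

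**Example 4.1 (Admissible significance levels).** The variance based test of [2] uses the critical value $x$ defined by $H_{1/\alpha}(x)=\lambda$. By Theorem 2.1, this value is conservative for every limit law in $\mathcal Q_\alpha$ exactly when
$$\lambda\le\lambda^\star(\alpha):=H_{1/\alpha}(x_0^\star(\alpha)).$$
By (1.2) and the central limit theorem, $\lambda^\star(\alpha)\to1/2$ as $\alpha\to0$.

For a uniform bound let $m=\lfloor1/\alpha\rfloor$. At the point $c(m,m+1)$, the value $H_{m+1}$ is the largest among all $H_k$ with $k\in\mathbb N$. So Remark 2.2 gives
$$\lambda^\star(\alpha)\ge H_{m+1}(c(m,m+1))\ge H_1(c(1,2))\approx0.215.$$
This is the level reported in [2].

**Example 4.2 (The error term is necessary).** Let $1/\alpha=m\in\mathbb N$ and $x\ge2$. Put $s=m/2$, $y=sx$ and $p=\bar F_s(y)$, and let
$$b=s+3/f_s(y),\qquad u=\bar F_s(b),\qquad\varepsilon=s-\mu(s,b).$$
Since $\varepsilon=\frac u{1-u}\,\mathbb E(\Gamma_s-s\mid\Gamma_s>b)$, we have $u(b-s)\le\varepsilon\le s$.

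Let $(X_1,\dots,X_m)$ be a standard normal vector conditioned on $\sum_{i\le m}X_i^2\le2b$. Let the remaining $X_i$ be independent standard normal variables. For $N\ge2\varepsilon$ the form
$$Q_N=\alpha\sum_{i\le m}X_i^2+\frac{2\alpha\varepsilon}N\sum_{i=m+1}^{m+N}X_i^2$$
satisfies the hypotheses of Theorem 3.3. The density $f_s$ decreases on $[y-\varepsilon,y]$, so the law of large numbers gives
$$\lim_{N\to\infty}\mathbb P(Q_N\ge x)\ge\bar F_s(y-\varepsilon)-u\ge p+\varepsilon f_s(y)-u\ge p+2u.$$
Thus for these $\alpha$ no threshold makes (1.1) true on the whole log-concave class.

As $x\to\infty$ we have $f_s(y)\sim p$, and hence $u=\exp(-(3+o(1))/p)$. So the exponent in (3.1) is optimal up to a constant and the factor $\log\log(1/p)$. We do not know whether that factor can be removed.

**Example 4.3 (Symmetry is necessary).** Let $X_1$ be normal with variance one and nonzero mean. Its density is a log-concave multiple of the standard normal density. Yet $\mathbb P(X_1^2\ge x)/\mathbb P(Y_\nu\ge x)\to\infty$ for every $\nu$, so part 1 of Theorem 3.2 fails.

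## 6 Appendix

### 6.1 Proof of part 2 of Lemma 2.4

Other monotonicity properties of gamma laws and gamma sums, related to Lemmas 2.3 and 2.4, can be found in [12, 15, 17].

After merging equal scales and rescaling, we may assume $J=2$ and $b_1<b_2=1$. We let $b_1$ vary in $(0,1)$.

Let $v$ be the density of $R+b_1\Gamma_1+b_2\Gamma_1'$. By (2.3), $u_1-u_2=(b_2-b_1)v'$, so
$$\omega_1-\omega_2=-(b_2-b_1)\,v'''(M).$$
At $b_1=1$ we have $v=f_{S+2}$ and $M=S-1$. Using $f_a'=f_{a-1}-f_a$,
$$v'''(M)=(f_{S-1}-3f_S+3f_{S+1}-f_{S+2})(S-1)=-\frac{4f_S(S-1)}{S(S+1)}<0.$$
By continuity, $\omega_1>\omega_2$ when $b_1$ is slightly less than $1$.

Put $P_k=\sum s_jb_j^k$ and $\Delta=P_1-M$. We have $u_j'(M)=b_j\omega_j$ and $u_j(M)=p_R(M)-b_j^2\omega_j$. So the last identity in (2.3) and its derivative give
$$\Delta\,p_R(M)=\sum s_jb_j^3\omega_j,\qquad p_R(M)=\sum s_jb_j^2\omega_j.$$
Thus $\Delta$ is the average of $b_1,b_2$ with weights $s_jb_j^2\omega_j$, whereas $P_3/P_2$ is their average with weights $s_jb_j^2$. It follows that $\delta:=P_3/P_2-\Delta$ has the sign of $\omega_1-\omega_2$.

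Suppose $\delta$ has a zero in $(0,1)$, and consider the largest one. Since $\delta>0$ to its right, $\partial_{b_1}\delta\ge0$ there. On the other hand, $\omega_1=\omega_2$ at this point, so (2.2) gives $\partial_{b_1}M=Ms_1/P_1$. Hence $\partial_{b_1}\Delta=s_1\Delta/P_1$, and
$$\partial_{b_1}\delta=\frac{s_1}{P_2}\Big(3b_1^2-2b_1\Delta-\Delta\frac{P_2}{P_1}\Big)<0,$$
because $\Delta>b_1$ and $P_2/P_1>b_1$. This contradiction shows that $\delta>0$ on $(0,1)$. ∎

### 6.2 Proof of Lemma 3.5

We use the improved Brascamp–Lieb inequality of Cordero-Erausquin and Rotem [5] in the following special case.

*Let $w(r)=c_1r^2+c_2r^{2k}$ with $c_1,c_2>0$ and $k\in\mathbb N$, and put $W(x)=w(|x|)$. Let $\pi$ be a probability measure on $\mathbb R^d$ with density proportional to $\varphi e^{-W}$, where $\varphi$ is even and log-concave. Then every even polynomial $h$ satisfies*
$$\mathbb V_\pi(h)\le\int\Big\langle\Big(\nabla^2W+\frac{w'(|x|)}{|x|}I\Big)^{-1}\nabla h,\nabla h\Big\rangle\,d\pi.$$

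Write $r=|x|$ and take $h=rw'(r)$. The gradient of $h$ is $(w''+w'/r)x$, and $x$ is an eigenvector of $\nabla^2W+(w'/r)I$ with eigenvalue $w''+w'/r$. Hence
$$\mathbb V_\pi(rw')\le\mathbb E_\pi(r^2w''+rw').$$
The left side minus the right side is the second derivative at $t=0$ of
$$t\mapsto\log\int\varphi(x)e^{-w(e^{-t}|x|)}dx.$$
Dilates of $w$ have the same form, so this function is concave on $\mathbb R$. Now take $w(r)=r^2/k+r^{2k}$ and let $k\to\infty$. Since $\varphi\le\varphi(0)$, dominated convergence shows that
$$t\mapsto\log\int_{|x|\le e^t}\varphi(x)\,dx\quad\text{is concave.}\tag{6.1}$$

By Prékopa's theorem we may discard the variables with $\alpha_i=0$. Let $V_i=\sqrt{\alpha_i/(2\alpha)}\,X_i$ and $T_d=\sum_{i\le d}V_i^2$. Because $\alpha_i\le\alpha$, the density of $(V_1,\dots,V_d)$ has the form $\varphi(v)e^{-|v|^2}$ with $\varphi$ even and log-concave. Therefore
$$G_d(y):=\mathbb E(e^{T_d}\mathbf 1_{\{T_d\le y\}})=\int_{|v|^2\le y}\varphi(v)\,dv,$$
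and $G_d(e^t)$ is log-concave by (6.1). Since $T_d\uparrow T$, we have $G_d\to G$ pointwise. So $G(e^t)$ is log-concave. Clearly $G(0)=0$.

It remains to show $G(y)>0$ for $y>0$. The sequence $(V_i)$ lies in the separable space $\ell^2$ almost surely. So some ball of radius $\sqrt y$ has probability $\eta>0$. By Anderson's inequality [1], an even log-concave density gives a centered ball at least as much mass as any translate of it. Hence $\mathbb P(T_d\le y)\ge\eta$ for all $d$, and $G(y)\ge F(y)\ge\eta$. ∎

### 6.3 Proof of Lemma 3.7

Since $p<q\le\bar F_a(y)$, we have $a>s$. Then $\mu(a,b)\le s$ forces $b<\infty$. Put
$$\ell=\log(1/p)>4.6,\qquad\kappa=2\log\big(1+\sqrt{\ell/s}\big)+1/s,\qquad a_1=s+1/\kappa.$$

*Step 1: two estimates for gamma variables.* Let $r>0$, and let $A$ be an event of probability $e^{-L}$. For $0<\lambda<1$, Jensen's inequality gives
$$\lambda\,\mathbb E(\Gamma_r-r\mid A)\le L+\log\mathbb E(e^{\lambda(\Gamma_r-r)})\le L+\frac{r\lambda^2}{2(1-\lambda)}.$$
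Choosing $\lambda=\sqrt{2L}/(\sqrt r+\sqrt{2L})$, we get
$$\mathbb E(\Gamma_r\mid A)\le r+\sqrt{2rL}+L.\tag{6.2}$$
For $r\ge s$ we have $\bar F_r(y)\ge p$. The digamma function satisfies $\psi(r)\ge\log r-1/r$. So Jensen's inequality and (6.2) yield
$$\partial_r\log\bar F_r(y)=\mathbb E(\log\Gamma_r\mid\Gamma_r>y)-\psi(r)\le\log\Big(1+\sqrt{\tfrac{2\ell}r}+\tfrac\ell r\Big)+\tfrac1r\le\kappa.$$
Consequently,
$$\bar F_r(y)\le pe^{\kappa(r-s)}\qquad\text{for }r\ge s.\tag{6.3}$$

*Step 2: the constants.* We claim that
$$\kappa\big(\sqrt{2a_1L}+L\big)\le6L\log\ell\qquad\text{for }L\ge\ell-1.\tag{6.4}$$
Let $v=\sqrt{\ell/s}$, so that $v\le\sqrt{2\ell}\le\ell-1$. Then
$$\frac1s=\frac{v^2}\ell\le\frac{v^2}{1+v}\le2v-2\log(1+v).$$
Hence $\kappa\le2v$, that is, $\kappa^2s\le4\ell$. Also
$$\kappa\le2+2\log(1+\sqrt{2\ell})\le\log\ell+3.3\le\ell+1.$$
It follows that
$$\frac{2\kappa^2a_1}L=\frac{2(\kappa^2s+\kappa)}L\le\frac{10\ell+2}{\ell-1}<3.7^2.$$
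The left side of (6.4) is therefore at most $L(\log\ell+7)\le6L\log\ell$.

*Step 3: a bound for $a$.* Let $s\le r\le a_1$ and $z\ge y$. Put $u=\bar F_r(z)$ and $L=\log(1/u)$. By (6.3), $u\le ep$ and $L\ge\ell-1$. We have
$$r-\mu(r,z)=\frac u{1-u}\,\mathbb E(\Gamma_r-r\mid\Gamma_r>z).$$
So (6.2) and (6.4) give
$$\kappa\big(r-\mu(r,z)\big)\le\frac{6uL\log\ell}{1-ep}\le\frac{6ep(\ell-1)\log\ell}{1-ep}<1.\tag{6.5}$$
The last fraction increases with $p\in(0,0.01]$ and is less than $0.93$ at $p=0.01$. Taking $(r,z)=(a_1,y)$ shows that $\mu(a_1,y)>s\ge\mu(a,y)$. Hence $a<a_1$.

*Step 4: conclusion.* Now take $(r,z)=(a,b)$, so that $u=\bar F_a(b)=e^{-L}$. We have $a-s\le a-\mu(a,b)$ and $\kappa(a-s)<1$. By (6.3) and (6.5),
$$\bar F_a(y)-p\le(e-1)\,p\,\kappa(a-s)\le\frac{6(e-1)}{1-ep}\,p\,uL\log\ell\le(1-p)\,\theta uL.$$
Therefore
$$0<q-p=\frac{\bar F_a(y)-p-(1-p)u}{1-u}\le\frac{1-p}{1-u}\,e^{-L}(\theta L-1).$$
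This forces $L>1/\theta$, that is, $\bar F_a(b)<e^{-1/\theta}$. The maximum of $e^{-L}(\theta L-1)$ over $L$ is $\theta e^{-1-1/\theta}$, and $1/(e(1-u))<2/5$. This proves the bound on $q$. ∎
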